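# Critical Regularity of the Control for the Exact Controllability of Some Anharmonic Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantum oscillator with Hamiltonian $(-\Delta+x^2)^\alpha+u(t)x^\beta$, for integers $3\le\beta<2\alpha$, within one parity class when $\beta$ is even. Let $s_*=(\beta-2)/(2\alpha-2)$. Controls of finite $1/s_*$-variation, in particular $s_*$-Hölder controls, satisfy an energy estimate and reach only a meagre set of states. When $\alpha\ge4$, this exponent is sharp. Any finite orthonormal family in $L^2$ can then be steered exactly to any other of the same size, in any positive time, by one control that is Hölder continuous of every order $s<s_*$ and generates a unitary propagator.

## 1. Introduction

### 1.1 Physical context

The Hamiltonian of a closed quantum system driven by one field is the sum of a free part and of a coupling potential multiplied by the intensity $u(t)$ of the field. This paper deals with the anharmonic oscillators

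$$
\mathrm i\,\partial_t\psi=(-\Delta+x^2)^\alpha\psi+u(t)\,x^\beta\psi,\qquad x\in\mathbf R, \tag{1}
$$

where $u$ is real and $\alpha,\beta$ are integers with $3\le\beta<2\alpha$. They are model problems in which both the level spacing and the coupling grow with the energy.

A bounded coupling never gives exact controllability in $L^2$ (Ball et al., 1982; Turinici, 2000). Boussaïd et al. (2020) extended this obstruction to $L^1$ controls, and to relatively bounded couplings when the control has bounded variation. Exact controllability has been obtained between more regular states, locally by Beauchard (2005) and Beauchard and Laurent (2010), and for finite families in large time by Morancey and Nersesyan (2015). Recent small-time results on the circle use several controls and states of positive Sobolev regularity (Buffe et al., 2026; Nersesyan, 2026). For arbitrary states of $L^2$ there is a large theory of approximate controllability, in large time (Boscain et al., 2012) and in small time (Boussaïd et al., 2012; Beauchard and Pozzoli, 2024).

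System (1) is an example of Boussaïd, Caponigro and Chambrion (2013), who make two contrasting observations about it. First, the total variation of a bounded control limits the energy. Second, for odd $\beta\geq3$, the reciprocals of the couplings between consecutive levels are summable, so that the $L^1$ cost of approximate steering is bounded independently of the target and of the accuracy.

This suggests a question. Does the second observation survive at zero error? If it does, at which regularity of the control does the obstruction give way to exact controllability?

### 1.2 Abstract framework and notations

If $\beta$ is odd, let $H=L^2(\mathbf R,\mathbf C)$. If $\beta$ is even, (1) preserves parity, and $H$ is either the even or the odd subspace. Let $(\phi_n)_{n\ge0}$ be the Hermite functions that belong to $H$, in increasing order. Set

$$
L=(-\Delta+x^2)^\alpha,\qquad W=x^\beta,\qquad \gamma=\beta/2\in(1,\alpha).
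$$

Thus (1) reads $\psi'=(A+uB)\psi$ with $A=-\mathrm iL$ and $B=-\mathrm iW$. We have $L\phi_n=\lambda_n\phi_n$, where $\lambda_n=a_0(n+c_0)^\alpha\ge1$ for some $a_0,c_0>0$. We write $\omega_n=\lambda_{n+1}-\lambda_n$. The orthogonal projection onto $\mathrm{span}(\phi_0,\dots,\phi_{n-1})$ is $\pi_n$, and $Q_n=\mathrm{Id}-\pi_n$.

The letters $c,C$ denote positive constants that depend only on $\alpha,\beta$ and, from Section 3 on, on the number $r$ of states. Applying the three-term recurrence of the Hermite functions $\beta$ times shows that the real numbers $w_{jk}=\langle\phi_j,W\phi_k\rangle$ vanish for $|j-k|>\beta$ and satisfy

$$
|w_{jk}|+(1+j)|w_{j+1,k+1}-w_{jk}|\le C(1+j)^\gamma,\qquad w_{j,j+1}\ge c(1+j)^\gamma. \tag{2}
$$

In particular,

$$
\|W\psi\|\le C\|L^{\gamma/\alpha}\psi\|\le C\|L\psi\|^{\gamma/\alpha}\|\psi\|^{1-\gamma/\alpha}. \tag{3}
$$

**Definition.** Let $u\in L^1([t_0,t_1],\mathbf R)$. A *solution* of (1) is a bounded map $\psi:[t_0,t_1]\to H$ whose coordinates are absolutely continuous and satisfy $\mathrm i\psi_j'=\lambda_j\psi_j+u\sum_kw_{jk}\psi_k$. The control $u$ is *admissible* if there is a strongly continuous family of unitary operators $\Upsilon^u_t$, with $\Upsilon^u_{t_0}=\mathrm{Id}$, such that the solutions are exactly the maps $t\mapsto\Upsilon_t^u\psi_0$, $\psi_0\in H$.

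This agrees with the construction of propagators by approximation. Indeed, let admissible controls $u^n$, for instance piecewise constant ones, converge in $L^1$ to an admissible $u$. Each coordinate of $\Upsilon_t^{u^n}\psi_0$ is equicontinuous, and every weak limit is a solution. Hence $\Upsilon_t^{u^n}\psi_0\to\Upsilon_t^u\psi_0$ weakly, and then strongly since the norms are equal.

The *$p$-variation* of $u$ is

$$
\mathrm{Var}_p(u)=\sup\Big(\sum_k|u(t_k)-u(t_{k-1})|^p\Big)^{1/p},
$$

where the supremum is over finite increasing sequences of times. It is the total variation for $p=1$. On a compact interval it is finite for $1/p$-Hölder functions. We write $\|u\|_\infty=\sup|u|$ and

$$
s_*=\frac{\gamma-1}{\alpha-1}=\frac{\beta-2}{2\alpha-2}\in(0,1),\qquad p_*=1/s_*.
$$

### 1.3 Contribution of this paper

The first result extends the energy estimate and the obstruction for (1) from $p=1$ to $p=p_*$.

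**Theorem 1.** *Let $3\le\beta<2\alpha$. Every $u:[0,T]\to\mathbf R$ of finite $p_*$-variation is admissible, and for $\psi\in D(A)$ and $t\in[0,T]$,*

$$
\|A\Upsilon_t^u\psi\|\le C(1+\|u\|_\infty)^{\frac{2\alpha}{2\alpha-\beta}}\exp\big(CT^{1-s_*}\mathrm{Var}_{p_*}(u)\big)\,\|A\psi\|. \tag{4}
$$

*For every unit vector $\psi_0\in H$, the states attainable from $\psi_0$ with such controls, in any time, lie in a countable union of compact sets. They form a meagre subset of the unit sphere.*

The second and main result shows that no obstruction remains below this regularity.

**Theorem 2.** *Let $\alpha\ge4$ and $3\le\beta<2\alpha$. Let $T>0$ and $r\geq1$, and let $(\psi_0^1,\dots,\psi_0^r)$ and $(\psi_1^1,\dots,\psi_1^r)$ be orthonormal families in $H$. There is an admissible control $u\in\bigcap_{s<s_*}C^s([0,T])$, smooth except at $T/2$, such that*

$$
\Upsilon_T^u\psi_0^q=\psi_1^q,\qquad q=1,\dots,r.
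$$

**Corollary 3.** *Let $\alpha\ge4$, $3\le\beta<2\alpha$, $0<s\le1$ and $1\le p<\infty$. System (1) is exactly controllable on the unit sphere of $H$ by admissible $s$-Hölder controls if and only if $s<s_*$. It is exactly controllable by admissible controls of finite $p$-variation if and only if $p>p_*$.*

The control of Theorem 2 contains infinitely many resonant pulses, which climb the whole spectrum in finite time and leave some amplitude on each level. Each pulse makes errors on all levels. Instead of correcting these one at a time, we aim at an intermediate state whose tail decays more slowly than the errors, and we reach it exactly by a degree argument. Time reversal gives the second half of the control.

Several ingredients come from earlier work.

- Averaging the control on a time scale that depends on the frequency, as in Section 2, goes back to Colombini, De Giorgi and Spagnolo (1979).
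- Resonant transfers along a chain of levels are used by Boscain et al. (2012) and Chambrion (2012).
- Boussaïd et al. (2012) obtained small-time approximate controllability by sending the state, with a strong kick, to high levels where such transfers are fast. Section 4.1 adapts their idea.
- Degree arguments give exact controllability in a fixed finite-dimensional projection in Caponigro and Sigalotti (2018).

The new step is a degree argument that works for all projections within one compact family of controls, together with a proof that the limiting propagator is unitary.

### 1.4 Content of the paper

Theorem 1 is proved in Section 2. Section 3 introduces the trains of pulses and bounds the amplitude that they move across a given level. Section 4 proves Theorem 2, and Section 5 gives examples.

## 2. Construction of the propagators

### 2.1 Smooth controls

Let $\mathcal H(t)=L+u(t)W+g(t)$, where $u$ is smooth and $g$ is a smooth Hermitian matrix with finitely many nonzero entries. By (3), $\mathcal H(t)$ is self-adjoint on $D(L)$. By the theorem of Kato (1953), see also Reed and Simon (1975, Theorem X.70), it generates a unitary propagator $U(t,t')$. For $\chi\in D(L)$, the solution $U(\cdot,t')\chi$ is continuous in $D(L)$ and $C^1$ in $H$, and $\partial_{t'}U(t,t')\chi=\mathrm iU(t,t')\mathcal H(t')\chi$.

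Suppose that $y$ is bounded in $H$ and that its coordinates are absolutely continuous and satisfy $\mathrm iy'=\mathcal Hy+f$, with $f$ integrable in the dual space $D(L)^*$. Then $y$ is absolutely continuous in $D(L)^*$, and the product rule gives

$$
\frac{d}{dt}\langle U(t,t')\chi,y(t)\rangle=-\mathrm i\langle U(t,t')\chi,f(t)\rangle,\qquad\chi\in D(L). \tag{5}
$$

If $f$ is integrable in $H$, it follows that

$$
\|y(t)-U(t,t')y(t')\|\le\Big|\int_{t'}^t\|f\|\Big|. \tag{6}
$$

Taking $g=0$ and $f=0$ shows that smooth controls are admissible.

### 2.2 Estimates on the $A$ norm

For a matrix $X$ with $X_{jk}=0$ when $|j-k|>\beta$, put

$$
|X|_a=\sup_{j,k}\,(1+j)^{-a}\big(|X_{jk}|+(1+j)|X_{j+1,k+1}-X_{jk}|\big).
$$

Both $|L|_\alpha$ and $|W|_\gamma$ are finite. For two such matrices and $j\ge2\beta$,

$$
[X,Y]_{j,j+l}=\sum_{d+e=l}\big(X_{j,j+d}\,Y_{j+d,j+d+e}-X_{j+e,j+e+d}\,Y_{j,j+e}\big).
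$$

In each term, the two entries of $X$ lie on the same diagonal, and so do those of $Y$. Hence the entries of row $j$ of $[X,Y]$ are at most $C|X|_a|Y|_b(1+j)^{a+b-1}$. This bound is trivial for $j<2\beta$. Since $[X,Y]$ is banded,

$$
\|[X,Y]\psi\|\le C|X|_a|Y|_b\,\|L^{(a+b-1)/\alpha}\psi\|. \tag{7}
$$

**Proposition 4.** *Let $u:\mathbf R\to\mathbf R$ be smooth and of finite $p_*$-variation, and let $U$ be the propagator of $L+uW$. Then (4) holds with $U(t,t')$ in place of $\Upsilon_t^u$, for all $t,t'\in[0,T]$.*

*Proof.* Let $\mathcal M(t)=\sup_{0<\ell\le1}\ell^{-s_*}|u(t+\ell)-u(t)|$. If $\mathcal M(t)>\lambda$, there is an interval $[t,t+\ell]$ with $\ell<\lambda^{-p_*}|u(t+\ell)-u(t)|^{p_*}$. By Vitali's covering lemma, the set $\{\mathcal M>\lambda\}$ has measure at most $5\lambda^{-p_*}\mathrm{Var}_{p_*}(u)^{p_*}$. Since $p_*>1$,

$$
\int_0^T\mathcal M\le CT^{1-s_*}\mathrm{Var}_{p_*}(u). \tag{8}
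$$

Let $\tilde u_j(t)$ be the mean of $u$ over $[t,t+\ell_j]$, where $\ell_j=(1+j)^{1-\alpha}$. Note that $\ell_j^{s_*}=(1+j)^{1-\gamma}$. From the definition of $\mathcal M$, and by differentiating the mean in $t$ and in the length of the interval, we obtain

$$
|u-\tilde u_j|\le\mathcal M\,(1+j)^{1-\gamma},\qquad|\tilde u_j'|\le\mathcal M\,(1+j)^{\alpha-\gamma},
$$

$$
(1+j)|\tilde u_{j+1}-\tilde u_j|\le C\min\big(\|u\|_\infty,\ \mathcal M\,(1+j)^{1-\gamma}\big).
$$

Define $\widetilde W_{jk}=\tilde u_{\min(j,k)}w_{jk}$ and $D=uW-\widetilde W$. By (2),

$$
|\widetilde W|_\gamma\le C\|u\|_\infty,\qquad|D|_1\le C\mathcal M,\qquad\|\widetilde W'\psi\|\le C\mathcal M\|L\psi\|.
$$

Let $\psi(t)$ be a solution with values in $D(L)$, and let $y=(L+\widetilde W)\psi$. In coordinates,

$$
\mathrm iy'=(L+uW)y+f,\qquad f=\big(\mathrm i\widetilde W'+[L+\widetilde W,D]\big)\psi.
$$

By (7), $\|f\|\le C\mathcal M\big(\|L\psi\|+\|u\|_\infty\|L^{\gamma/\alpha}\psi\|\big)$.

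Put $b=(1+\|u\|_\infty)^{\alpha/(\alpha-\gamma)}$. For every $\epsilon>0$, Young's inequality gives

$$
\|u\|_\infty\|L^{\gamma/\alpha}\psi\|\le\epsilon\|L\psi\|+C_\epsilon b\|\psi\|.
$$

Therefore $\mathcal E=\|y\|+b\|\psi\|$ is comparable to $\|L\psi\|+b\|\psi\|$, with constants independent of $u$, and $\|f\|\le C\mathcal M\mathcal E$. We conclude by (6), Gronwall's lemma and (8). ∎

### 2.3 Proof of Theorem 1

Extend $u$ by $u(0)$ to the left and by $u(T)$ to the right, and mollify it. The resulting smooth controls $u^n$ converge to $u$ in $L^1(0,T)$. Their supremum norms and $p_*$-variations do not exceed those of $u$.

Let $U_n$ be their propagators. By (3), (6) and Proposition 4, the sequence $U_n(t,t')\chi$ is Cauchy for $\chi\in D(L)$, uniformly in $t,t'\in[0,T]$. Thus $U_n(t,0)$ and its inverse converge strongly. The limit $\Upsilon_t^u$ is unitary and strongly continuous, produces solutions, and satisfies (4).

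If $y$ is any solution for $u$, then (5) gives

$$
\langle U_n(t,0)\chi,y(t)\rangle-\langle\chi,y(0)\rangle=-\mathrm i\int_0^t(u-u^n)\langle WU_n(\cdot,0)\chi,y\rangle\longrightarrow0.
$$

Hence $y(t)=\Upsilon_t^uy(0)$, and $u$ is admissible.

Finally, consider the states $\Upsilon_T^u\psi_0$ with $T+\|u\|_\infty+\mathrm{Var}_{p_*}(u)\le k$. For each $\chi\in D(L)$, they lie within $\|\psi_0-\chi\|$ of a bounded subset of $D(L)$. As $D(L)$ is dense and compactly embedded in $H$, they form a totally bounded set. Compact subsets of the unit sphere are nowhere dense in it, so the union over $k\in\mathbf N$ is meagre. ∎

## 3. Sweeps of the spectrum

From now on $\alpha\ge4$, and $r\ge1$ is fixed. Unless stated otherwise, we use the interaction picture $\varphi(t)=e^{\mathrm itL}\psi(t)$, in which (1) becomes

$$
\mathrm i\varphi'=u(t)W(t)\varphi,\qquad W(t)_{jk}=e^{\mathrm i(\lambda_j-\lambda_k)t}w_{jk}.
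$$

In both pictures, if $\varphi$ is a solution for $u$, then $\overline{\varphi(-t)}$ is a solution for $u(-t)$. We call this *time reversal*.

### 3.1 Ideal gates

A *frame* is a linear isometry $\mathbf C^r\to H$, that is, an orthonormal family of $r$ vectors. Let $E_n$ be the frame $(\phi_n,\dots,\phi_{n+r-1})$. Linear maps $\mathbf C^r\to H$ are identified with matrices with $r$ columns and carry the operator norm.

Let $\mathbb B_d$ be the closed unit ball of complex $d\times r$ matrices. For $z\in\mathbb B_d$, set

$$
\hat z=\begin{pmatrix}z\\(\mathrm{Id}-z^*z)^{1/2}\end{pmatrix}.
$$

This is a frame with range in $\operatorname{Ran}\pi_{d+r}$. For $z=0$ it is $E_d$.

For $\zeta\in\mathbb B_1$, let $R(\zeta)$ be the unique element of $SU(r+1)$ whose first $r$ columns form $\hat\zeta$. It is continuous in $\zeta$. The *ideal gate* $G_k^0(\zeta)$ acts as $R(\zeta)$ on $\mathrm{span}(\phi_k,\dots,\phi_{k+r})$ and as the identity on its orthogonal complement. For $\zeta=(\zeta_m,\dots,\zeta_{N-1})\in\mathbb B_1^{N-m}$, the *ideal sweep* is

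$$
S^0_{m,N}(\zeta)=G^0_{N-1}(\zeta_{N-1})\cdots G^0_m(\zeta_m).
$$

**Lemma 5.** *The map $(z,\zeta)\mapsto\pi_NS^0_{m,N}(\zeta)\hat z$ is a diffeomorphism from the interior of $\mathbb B_m\times\mathbb B_1^{N-m}$ onto that of $\mathbb B_N$. The map $\zeta\mapsto(\pi_N-\pi_m)S^0_{m,N}(\zeta)E_m$ is a diffeomorphism from the interior of $\mathbb B_1^{N-m}$ onto that of $\mathbb B_{N-m}$.*

*Proof.* The frame $S^0_{m,k}\hat z$ consists of a $k\times r$ block $Z_k$, followed by an $r\times r$ block $\Gamma_k$, followed by zeros. We have $Z_m=z$, $\Gamma_k^*\Gamma_k=\mathrm{Id}-Z_k^*Z_k$, and

$$
Z_{k+1}=\begin{pmatrix}Z_k\\\zeta_k\Gamma_k\end{pmatrix},\qquad\Gamma_{k+1}=(\mathrm{Id}-\zeta_k^*\zeta_k)^{1/2}\Gamma_k.
$$

If $\|Z_k\|<1$, then $\Gamma_k$ is invertible, so the new row determines $\zeta_k$ smoothly. Moreover $\mathrm{Id}-Z_{k+1}^*Z_{k+1}=\Gamma_k^*(\mathrm{Id}-\zeta_k^*\zeta_k)\Gamma_k$ is positive definite exactly when $|\zeta_k|<1$. The first claim follows by induction. The second is the case $z=0$. ∎

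### 3.2 Realization by resonant pulses

Let $\mathcal T$ be the real space of Hermitian tri-diagonal matrices of size $r+1$ with zero diagonal, indexed by $0,\dots,r$.

**Lemma 6.** *There are functions $f^\zeta\in C_c^\infty((0,1),\mathcal T)$, depending continuously on $\zeta\in\mathbb B_1$ in the $C^1$ norm, such that $\mathrm iX'=f^\zeta X$ and $X(0)=\mathrm{Id}$ imply $X(1)=R(\zeta)$.*

*Proof.* The space $\mathrm i\mathcal T$ generates the Lie algebra $\mathfrak{su}(r+1)$. Hence, as in the Chow–Rashevskii theorem, the map $(X_1,\dots,X_d)\mapsto e^{-\mathrm iX_d}\cdots e^{-\mathrm iX_1}$ from $\mathcal T^d$ to $SU(r+1)$ has a regular point for some $d$. Appending the inverse factors, we may assume that its value there is $\mathrm{Id}$. The map then has a continuous right inverse near $\mathrm{Id}$.

The map $R$ is homotopic to the constant $\mathrm{Id}$, since $\mathbb B_1$ is convex and $SU(r+1)$ is connected. Subdividing the homotopy writes $R(\zeta)$ as a product of a fixed number of factors that are close to $\mathrm{Id}$ and continuous in $\zeta$. So $R(\zeta)$ is a product of exponentials $e^{-\mathrm iX_j(\zeta)}$, with $X_j:\mathbb B_1\to\mathcal T$ continuous. Take $f^\zeta=\sum_j\chi_jX_j(\zeta)$, where the $\chi_j$ are smooth bumps of integral one with successive disjoint supports. ∎

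For $k\ge2$, let $\tau_k=1/(k\log^2k)$, so that $\sum\tau_k<\infty$. On an interval $I_k=[t_k,t_k+\tau_k]$, define the pulse

$$
u_k(t)=\frac2{\tau_k}\operatorname{Re}\sum_{q=0}^{r-1}\frac{f^\zeta_{q,q+1}\big((t-t_k)/\tau_k\big)}{w_{k+q,k+q+1}}\;e^{\mathrm i\omega_{k+q}t}.
$$

By (2), and since $\omega_{k+q}+1/\tau_k\le Ck^{\alpha-1}$,

$$
|u_k|\le Ck^{-\gamma}/\tau_k,\qquad|u_k'|\le Ck^{\alpha-1-\gamma}/\tau_k. \tag{9}
$$

Let $h_k^0(t)$ be the matrix $\tau_k^{-1}f^\zeta((t-t_k)/\tau_k)$ acting on the levels $k,\dots,k+r$. Its propagator over $I_k$ is $G_k^0(\zeta)$. It consists of those terms of $u_k(t)W(t)$ in which a frequency $\omega_{k+q}$ of the pulse cancels the frequency of the transition between $k+q$ and $k+q+1$.

For $\sigma\in[0,1]$, let $G_k^\sigma(\zeta)$ be the propagator over $I_k$ of

$$
h_k^\sigma(t)=\sigma u_k(t)W(t)+(1-\sigma)h_k^0(t).
$$

It exists by Section 2.1, and it is strongly continuous in $(\sigma,\zeta)$ by (6). With consecutive intervals, $t_{k+1}=t_k+\tau_k$, we define the *sweep*

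$$
S^\sigma_{m,N}(\zeta)=G^\sigma_{N-1}(\zeta_{N-1})\cdots G^\sigma_m(\zeta_m),\qquad S^\sigma_{m,m}=\mathrm{Id}.
$$

For $\sigma=1$ it is the propagator of the control $u_m+\dots+u_{N-1}$. All estimates in this section are uniform in $\sigma$, $\zeta$ and the starting time, which we often omit from the notation.

**Lemma 7.** *For $2\le m\le n$, one has $\|LS_{m,n}\pi_{n+r}\|\le Cn^\alpha$.*

*Proof.* This is a total variation estimate of the type used by Boussaïd et al. (2013). In the original picture the Hamiltonian is $\mathcal H=L+\sigma uW+g$, where $u=\sum_{m\le k<n}u_k$ and $g=(1-\sigma)e^{-\mathrm itL}h_k^0e^{\mathrm itL}$ on $I_k$. By (9) and the definition of $h_k^0$,

$$
\|u\|_\infty+\int|u'|\le Cn^{\alpha-\gamma},\qquad\sup\|g\|+\int\|g'\|\le Cn^\alpha.
$$

Let $\psi(t)$ start from a unit vector of $\operatorname{Ran}\pi_{n+r}$, and let $\mathcal E=\sup_t\|L\psi(t)\|<\infty$. Apply (6) to $y=\mathcal H\psi$, for which $f=\mathrm i\mathcal H'\psi$. With (3) this gives $\mathcal E\le Cn^\alpha+Cn^{\alpha-\gamma}\mathcal E^{\gamma/\alpha}$. Since $\gamma<\alpha$, we get $\mathcal E\le Cn^\alpha$. ∎

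### 3.3 Flux across a level

A pulse tuned to the transition $(k,k+1)$ may also be nearly resonant with a lower transition $(j,j+l)$, $l\ge2$. We do not exclude these resonances. We only need enough levels that none of them crosses.

Let $\theta_l=l^{1/(\alpha-1)}$ and $\theta=2^{1/\alpha}\in(1,\theta_2)$. Call an integer $n$ *good* if

$$
\operatorname{dist}\Big(\theta_l\big(j+c_0+\tfrac l2\big)-c_0-\tfrac12,\ \mathbf Z\Big)\ge\frac1{4\beta^2}\qquad\text{whenever }2\le l\le\beta\text{ and }j<n\le j+l.
$$

**Lemma 8.** *For every large $n$, the interval $(n,\theta n]$ contains a good integer.*

*Proof.* For $2\le l\le\beta$ we have $l<2\alpha\le2^{\alpha-1}$. So $\theta_l$ is a root of an integer and lies in $(1,2)$, hence is irrational. The definition imposes at most $\beta^2$ conditions, indexed by $l$ and $n-j$. By Weyl's equidistribution theorem, each fails on a set of integers of density $1/(2\beta^2)$. Thus at most a proportion $1/2+o(1)$ of the integers of $(n,\theta n]$ are not good. ∎

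Put $\varepsilon_n=1/\log n$ and $d_{n,k}=\sup\|[\pi_n,G_k^\sigma(\zeta)]\|$, the supremum being over $\sigma$, $\zeta$ and $t_k$. Let $\mathcal K_n$ be the set of integers $k$ such that

- $k\ge n/(2\log n)$ and $k\notin[n-r,n-1]$;
- in addition $k\le\theta n$, if $n$ is not good.

**Lemma 9.** *For every large $n$,*

$$
\sum_{k\in\mathcal K_n}d_{n,k}\le\varepsilon_n,\qquad\|(G_n^\sigma-G_n^0)E_n\|\le\varepsilon_n. \tag{10}
$$

*Proof.* We first bound the frequencies from below. For $1\le l\le\beta$, define $x_{j,l}>0$ by $\lambda_{j+l}-\lambda_j=\alpha a_0x_{j,l}^{\alpha-1}$. Expansion around the midpoint gives

$$
x_{j,l}=\theta_l(j+c_0+l/2)+O(1/j). \tag{11}
$$

Let $k\in\mathcal K_n$, $k\le k'<k+r$ and $j<n\le j+l$. For large $n$, (11) shows that $|x_{j,l}-x_{k',1}|\ge c$:

- if $l=1$, because $j=n-1\ne k'$;
- if $l\ge2$ and $n$ is good, by the definition of good integers;
- if $l\ge2$ and $k\le\theta n$, because $\theta<\theta_l$.

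Also $x_{j,l}-x_{k',1}=\theta_ln-k+O(1)$. Since $|x^{\alpha-1}-y^{\alpha-1}|\ge\max(x,y)^{\alpha-2}|x-y|$ for $x,y>0$, and $\alpha\ge4$,

$$
|\lambda_{j+l}-\lambda_j\pm\omega_{k'}|\ge c\,(n+k)^2\,(1+|k-\theta_ln|). \tag{12}
$$

Let $G(t)$ be the propagator of $h_k^\sigma$ from $t_k$ to $t$. For a finite matrix $X$ we have $(G^*XG)'=\mathrm iG^*[h_k^\sigma,X]G$. As $k\notin[n-r,n-1]$, the matrix $h_k^0$ commutes with $\pi_n$. So $(G_k^\sigma)^*\pi_nG_k^\sigma-\pi_n$ is a sum of at most $C$ integrals of the form

$$
\int_{I_k}F(t)e^{\mathrm i\Omega t}Z(t)\,dt \tag{13}
$$

and of their adjoints. Here $Z=G^*|\phi_{j+l}\rangle\langle\phi_j|G$ with $j<n\le j+l$, the frequency $\Omega$ is one of those in (12), and the scalar function $F$ vanishes at both ends of $I_k$.

With $\mu=1+(n/k)^\gamma\le C\log^\gamma n$, we have

$$
|F|+\tau_k|F'|\le C\mu/\tau_k,\qquad\|Z\|\le1,\qquad\|Z'\|\le C\mu/\tau_k.
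$$

One integration by parts bounds (13) by $C\mu^2/(\tau_k|\Omega|)$. Therefore

$$
\sum_{k\in\mathcal K_n}d_{n,k}\le C\log^\beta n\sum_{l=1}^\beta\sum_{k\ge2}\frac{k\log^2k}{(n+k)^2(1+|k-\theta_ln|)}\le C\,\frac{\log^{\beta+3}n}{n},
$$

as one sees by splitting the sum at $k=4n$. This is less than $\varepsilon_n$ for large $n$.

For the second estimate take $k=n$, and let $G^0(t)$ be the propagator of $h_n^0$. Then

$$
(G^*G^0E_n)'=\mathrm i\sigma\,G^*\big(u_nW(t)-h_n^0\big)G^0E_n.
$$

The matrix $G^0E_n$ is supported on the levels $n,\dots,n+r$, and its derivative is $O(1/\tau_n)$. Each column of $(G_n^\sigma)^*G_n^0E_n-E_n$ is thus a sum of at most $C$ integrals (13), now with $Z=G^*\phi_j$ and $\mu=2$. The frequencies are $\lambda_j-\lambda_{j'}\pm\omega_{k'}$, where $j,j',k'$ are at bounded distance from $n$. The resonant terms with $\{j,j'\}=\{k',k'+1\}$ have been removed with $h_n^0$. By (11), all the others have $|\Omega|\ge cn^2$. The total is at most $Cn^{-1}\log^2n$, which is less than $\varepsilon_n$ for large $n$. ∎

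### 3.4 Estimates for sweeps

For $m\le n$ and a linear map $\Psi:\mathbf C^r\to H$, set

$$
\nu=\max\big(m,\lceil n/\log n\rceil\big),\qquad\rho_{m,n}(\Psi)=\|Q_{\nu+r}\Psi\|.
$$

For fixed $m\geq3$, this quantity decreases to zero as $n\to\infty$, uniformly for $\Psi$ in a compact set. It vanishes for $\Psi=E_m$.

**Proposition 10.** *There is $n_0$ such that the following holds for $n_0\le m\le n\le N$ and $\|\Psi\|\le1$.*

*(a) $\|Q_{n+r}S_{m,n}\Psi\|\le2\varepsilon_n+\rho_{m,n}(\Psi)$.*

*(b) If $n$ is good, then $\|[\pi_n,S_{n,N}]\|\le\varepsilon_n$.*

*(c) If $n<N$ and $|\zeta_n|=1$, there are a unit vector $v\in\mathbf C^r$ and an integer $j\le\min(N,2n)$ such that*

$$
\|Q_jS_{m,N}\Psi v\|\le6\varepsilon_n+\rho_{m,n}(\Psi).
$$

Part (c) says that a gate on the boundary of its parameter set stops one state from climbing further.

*Proof.* The commutator of $\pi_n$ with a product of gates has norm at most the sum of the corresponding $d_{n,k}$. So (b) follows from (10).

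For (a), write $S_{m,n}=S_{\nu,n}S_{m,\nu}$. The indices $\nu\le k<n$ belong to $\mathcal K_{n+r}$, hence

$$
\|Q_{n+r}S_{m,n}\Psi\|\le\varepsilon_n+\|Q_{\nu+r}\Psi\|+\|Q_{n+r}S_{m,\nu}\pi_{\nu+r}\|.
$$

The last term vanishes if $\nu=m$. Otherwise Lemma 7 bounds it by $C(\nu/n)^\alpha\le C\log^{-\alpha}n\le\varepsilon_n$.

For (c), write

$$
S_{m,n}\Psi=\pi_nS_{m,n}\Psi+E_n\Gamma+Q_{n+r}S_{m,n}\Psi,
$$

where $\Gamma$ is an $r\times r$ contraction. We have $Q_{n+1}G_n^0E_n\Gamma=E_{n+1}(\mathrm{Id}-\zeta_n^*\zeta_n)^{1/2}\Gamma$. Since $|\zeta_n|=1$, this map has rank less than $r$ and vanishes on some unit vector $v$. Moreover $\|Q_{n+1}G_n^\sigma\pi_n\|\le d_{n,n}\le\varepsilon_n$. Using (10) for the middle term and (a) for the last one, we obtain

$$
\|Q_{n+1}S_{m,n+1}\Psi v\|\le4\varepsilon_n+\rho_{m,n}(\Psi).
$$

Choose a good $n'\in(n,\theta n]$ and put $j=\min(n',N)$. The indices $n+1\le k<j$ belong to $\mathcal K_{n+1}$, so

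$$
\|Q_jS_{m,j}\Psi v\|\le\|Q_{n+1}S_{m,j}\Psi v\|\le5\varepsilon_n+\rho_{m,n}(\Psi).
$$

If $j=N$, we are done. If $j<N$, then $j$ is good and we apply (b) to $S_{j,N}$. ∎

## 4. Exact controllability

We use the following consequence of the homotopy invariance of the Brouwer degree. Let $F_\sigma$, $0\le\sigma\le1$, be a homotopy of continuous maps from a compact convex body of $\mathbf R^d$ to $\mathbf R^d$, with no zero on the boundary. If $F_0$ has exactly one zero, and is smooth with invertible differential near it, then $F_1$ has a zero.

### 4.1 Approximate steering in small time

Sweeps are short and accurate only on high levels. The low levels are reached through a kick.

**Lemma 11.** *Let $I$ be an open interval, $Y\subset H$ a finite-dimensional subspace, $m\in\mathbf N$ and $\delta>0$. There are a control in $C_c^\infty(I)$ with propagator $K$, an integer $M>m$ and a linear isometry $J:Y\to\operatorname{Ran}(\pi_M-\pi_m)$ such that $\|KJy-y\|\le\delta\|y\|$ for $y\in Y$.*

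*Proof.* Fix $t_0\in I$. Let $u\ge0$ be smooth, of integral $a$, and supported in $(t_0,t_0+\tau)$. For a Schwartz function $\psi\in H$, apply (6) in the original picture to $\exp(-\mathrm iW\int_{t_0}^tu)\psi$. The source term is $-L$ applied to this function, and it is bounded independently of $\tau$. So, as $\tau\to0$, $K$ converges strongly to the unitary operator $K_a=e^{\mathrm it_0L}e^{-\mathrm iaW}e^{-\mathrm it_0L}$. The adjoints converge strongly too.

By the Riemann–Lebesgue lemma, $K_a^*\to0$ weakly as $a\to\infty$. Choosing $a$ large, then $\tau$ small, then $M$ large, we make $(\pi_M-\pi_m)K^*|_Y$ arbitrarily close to the isometry $K^*|_Y$. Let $J$ be the isometric factor in its polar decomposition. ∎

**Lemma 12.** *Let $0<\delta<1$, let $m\ge n_0$ be good with $14\varepsilon_m<\delta^2$, and let $P=\pi_M-\pi_m$ with $M>m$. Let $X$ be a frame with $PX=X$, and let $\Psi$ satisfy $\|\Psi\|\le1$ and $\|\Psi-E_m\|\le\delta^2/2$. If*

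$$
PS^\sigma_{m,M}(\xi)\Psi=(1-\delta^2)X,
$$

*then $\xi$ is interior to $\mathbb B_1^{M-m}$, and $\|S^\sigma_{m,M}(\xi)\Psi-X\|\le2\delta$.*

*Proof.* Write $S=S^\sigma_{m,M}(\xi)$. For every unit vector $v$,

$$
\|S\Psi v-Xv\|^2\le2-2\operatorname{Re}\langle Xv,PS\Psi v\rangle=2\delta^2.
$$

If $|\xi_n|=1$ for some $n$, Proposition 10(c) gives a unit $v$ with $\|Q_MSE_mv\|\le6\varepsilon_m$. Proposition 10(b) gives $\|\pi_mSE_mv\|\le\varepsilon_m$. Then $\|PS\Psi v\|\ge1-7\varepsilon_m-\delta^2/2>1-\delta^2$, a contradiction. ∎

**Proposition 13.** *Let $I$ be a bounded open interval and $0<\delta<1$. For every sufficiently large good $m$ and every frame $\Psi_0$, there is a control in $C_c^\infty(I)$ that steers $\Psi_0$ to within $3\delta$ of $E_m$.*

*Proof.* By time reversal, it suffices to steer $E_m$ to within $3\delta$ of $\overline{\Psi_0}$ on $-I$. Take a good $m\ge n_0$ with $14\varepsilon_m<\delta^2$ and $\sum_{k\ge m}\tau_k<|I|/2$. Apply Lemma 11 on the second half of $-I$, with $Y=\operatorname{Ran}\overline{\Psi_0}$, and place the sweep $S_{m,M}$ in the first half. Consider

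$$
F_\sigma(\xi)=PS^\sigma_{m,M}(\xi)E_m-(1-\delta^2)J\overline{\Psi_0}.
$$

It has no zero on the boundary, by Lemma 12. For $\sigma=0$ it has a unique zero, which is nondegenerate, by Lemma 5. So $F_1$ has a zero $\xi$, and Lemmas 11 and 12 give $\|KS^1_{m,M}(\xi)E_m-\overline{\Psi_0}\|\le3\delta$. ∎

### 4.2 Targets with slowly decaying tails

**Proposition 14.** *Let $T>0$ and let $\Psi_0$ be a frame. There is a positive nonincreasing sequence $(\kappa_j)_{j\ge0}$, with $\kappa_0=1$ and $\kappa_j\to0$, with the following property. If a frame $\Psi_*$ satisfies*

$$
\|Q_j\Psi_*v\|\ge\kappa_j|v|\qquad\text{for all }j\ge0,\ v\in\mathbf C^r, \tag{14}
$$

*then an admissible control $u$ on $[-T,0]$ steers $\Psi_0$ exactly to $\Psi_*$. This control is smooth on $[-T,0)$, vanishes at $0$, and is $s$-Hölder for every $s<s_*$.*

The statement has the same meaning in both pictures, since they agree at $t=0$ and $\Psi_0$ is arbitrary.

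*Proof.* **Step 1: a compact family of controls.** Let $\delta=1/100$. Choose a large good $m\ge n_0$ with $14\varepsilon_m<\delta^2$ and $\sum_{k\ge m}\tau_k<T/4$. On the four quarters of $[-T,0]$ we use, in order:

1. a fixed control, given by Proposition 13 for $m$ large enough, that steers $\Psi_0$ to a frame $\Psi'$ with $\|\Psi'-E_m\|\le\delta^2/2$;
2. a sweep $\widetilde S^\sigma(\xi)$ from $m$ to $M$, where $M$ is defined in the next item;
3. the fixed kick $K$ of Lemma 11 for $Y=\operatorname{Ran}\pi_{m+r}$, which provides $M$, $J$ and $P=\pi_M-\pi_m$;
4. a sweep $S^\sigma_{m,N}(\zeta)$, with $t_k=-\sum_{j\ge k}\tau_j$.

Let $Y_\sigma(\xi)=\widetilde S^\sigma(\xi)\big(\sigma\Psi'+(1-\sigma)E_m\big)$. We introduce an auxiliary unknown $z\in\mathbb B_m$ and the equation

$$
PY_\sigma(\xi)=(1-\delta^2)J\hat z. \tag{15}
$$

If (15) holds, Lemmas 11 and 12 show that $\xi$ is interior and that $\|KY_\sigma(\xi)-\hat z\|\le3\delta$.

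For $X:\mathbf C^r\to H$, let $\mathcal P(X)=X\,\chi(X^*X)$, where $\chi(x)=\max(x,1/4)^{-1/2}$. The map $\mathcal P$ is continuous and fixes frames. If $X$ is within $3\delta$ of a frame, then $\mathcal P(X)$ is a frame within $3\delta$ of $X$. Set

$$
V_\sigma(z,\xi)=\mathcal P\big(\sigma KY_\sigma(\xi)+(1-\sigma)\hat z\big).
$$

Then $V_0=\hat z$, while $V_1=KY_1(\xi)$ is the true state after the third quarter. Whenever (15) holds, $V_\sigma$ is a frame and

$$
\|V_\sigma(z,\xi)-\hat z\|\le6\delta. \tag{16}
$$

The frames $V_\sigma(z,\xi)$ for which (15) holds form a compact set $\mathcal C$. For $n\ge m$ put

$$
\eta_n=6\varepsilon_n+\sup_{V\in\mathcal C}\rho_{m,n}(V).
$$

This sequence is positive and decreases to zero. Since $Q_{m+r}\hat z=0$, (16) gives $\eta_n\le7\delta<1$. Define $\kappa_j=1$ for $j\le2m$, and $\kappa_j=\sqrt{\eta_{\lfloor j/2\rfloor}}$ for $j>2m$. Then

$$
\kappa_j\ge\sqrt{\eta_n}>\eta_n\qquad\text{for }n\ge m,\ j\le2n. \tag{17}
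$$

None of these choices depends on $N$ or on the target. Now let $\Psi_*$ satisfy (14).

**Step 2: matching the first $N$ coordinates.** Fix $N>m$, and consider (15) together with

$$
\pi_NS^\sigma_{m,N}(\zeta)V_\sigma(z,\xi)=\pi_N\Psi_*. \tag{18}
$$

The unknown $(z,\xi,\zeta)$ ranges over $\mathbb B_m\times\mathbb B_1^{M-m}\times\mathbb B_1^{N-m}$. There are $r(M-m+N)$ complex unknowns and as many equations.

We claim that no solution lies on the boundary, for any $\sigma$. At a solution, $S^\sigma_{m,N}V_\sigma$ and $\Psi_*$ are frames with the same first $N$ rows. Hence, for every unit vector $v$ and every $j\le N$,

$$
\|Q_jS^\sigma_{m,N}V_\sigma v\|=\|Q_j\Psi_*v\|\ge\kappa_j. \tag{19}
$$

We already know that $\xi$ is interior. If $|\zeta_n|=1$, Proposition 10(c) bounds the left side of (19) by $\eta_n$ for some $v$ and some $j\le\min(N,2n)$. This contradicts (17). If $\|z\|=1$, then $Q_m\hat zv=0$ for some unit $v$. By (16) and Proposition 10(b), the left side of (19) with $j=m$ is then at most $6\delta+\varepsilon_m<1=\kappa_m$. The claim follows.

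For $\sigma=0$, equation (18) involves only $(z,\zeta)$. Since $\kappa_N>0$, we have $\|\pi_N\Psi_*\|<1$, so Lemma 5 gives a unique solution. The same lemma then gives a unique $\xi$ solving (15). The Jacobian matrix of the system is block triangular with invertible diagonal blocks. Consequently (15) and (18) have a solution $(z^N,\xi^N,\zeta^N)$ for $\sigma=1$.

**Step 3: the limit $N\to\infty$.** From now on $\sigma=1$. Along a subsequence, $z^N$, $\xi^N$ and each $\zeta^N_k$ converge, to $z$, $\xi$ and $\zeta_k$. Let $V=V_1(z,\xi)\in\mathcal C$. Let $u$ be the control with these parameters, now with all the pulses $u_k$, $k\ge m$, in the last quarter. Set $u(0)=0$.

By (9), $\|u_k\|_\infty\to0$, and the $s$-Hölder seminorm of $u_k$ is at most

$$
2\|u_k\|_\infty^{1-s}\|u_k'\|_\infty^s\le Ck^{(\alpha-1)(s-s_*)}\log^2k.
$$

This is bounded in $k$ if $s<s_*$. The pulses are supported in the interiors of consecutive intervals, so $u$ has the stated regularity.

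Let $S(t)$ be the propagator of $u$ from $t_m$ to $t<0$, and let $S_n=S(t_n)=S^1_{m,n}(\zeta)$. We have

$$
\|(S(t)^*\phi_j)'\|=|u(t)|\,\|W\phi_j\|,\qquad\sum_{k\ge n}\|u_k\|_{L^1}\le Cn^{1-\gamma}. \tag{20}
$$

Thus $S(t)^*$ converges strongly, as $t\to0$, to an isometry $\Theta$. It follows that $S(t)\to\Theta^*$ weakly.

The bounds (20) also hold for the finite sweeps of Step 2. With (18), they give for $N\ge\max(j,n)$

$$
\big\|\pi_j\big(S^1_{m,n}(\zeta^N)V_1(z^N,\xi^N)-\Psi_*\big)\big\|\le C_jn^{1-\gamma},
$$

where $C_j$ is independent of $n$ and $N$. Letting $N\to\infty$ and then $n\to\infty$, we find $\Theta^*V=\Psi_*$. Since $V$ and $\Psi_*$ are both frames, $\operatorname{Ran}V\subset\operatorname{Ran}\Theta$.

**Step 4: the limit is unitary.** It remains to check that no other initial state loses mass at infinite energy. Suppose that $\Theta^*e=0$ for a unit vector $e$. Then $V^*e=0$ and $S_Ne\to0$ weakly.

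Let $n\geq m$ be good. Letting $N\to\infty$ in Proposition 10(b), and using (14) and (17), we get for every unit $v$

$$
\|\pi_nS_ne\|\le\varepsilon_n,\qquad\|Q_nS_nVv\|\ge\sqrt{\eta_n}-\varepsilon_n.
$$

By Proposition 10(a), $\|Q_{n+r}S_nV\|\le\eta_n$ and $\|Q_{n+r}S_ne\|\to0$. So the vector $y_n=E_n^*S_ne$ satisfies $|y_n|\to1$ along good integers. Also, all singular values of the square matrix $\Gamma_n=E_n^*S_nV$ are at least $\sqrt{\eta_n}-2\eta_n$.

Split the identity $(S_nV)^*S_ne=0$ according to $\mathrm{Id}=\pi_n+E_nE_n^*+Q_{n+r}$. This gives

$$
(\sqrt{\eta_n}-2\eta_n)|y_n|\le|\Gamma_n^*y_n|\le\varepsilon_n+\eta_n\le2\eta_n,
$$

which is impossible as $\eta_n\to0$.

Hence $\Theta$ is unitary, and $S(t)\to\Theta^*$ strongly. The propagator of $u$ therefore extends to a strongly continuous unitary family on $[-T,0]$. Every solution is given by this family for $t<0$, because $u$ is smooth there, and at $t=0$ by continuity of its coordinates. So $u$ is admissible, and it steers $\Psi_0$ to $\Theta^*V=\Psi_*$. ∎

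### 4.3 Proof of Theorem 2

We work in the original picture, on $[-T/2,T/2]$. Let $\Psi_0$ and $\Psi_1$ be the two given frames. Apply Proposition 14, with time $T/2$, to $\Psi_0$ and to $\overline{\Psi_1}$. Let $(\kappa_j)$ be the maximum of the two resulting sequences, and set

$$
\Psi_*=\sum_{q\ge0}\big(\kappa_q^2-\kappa_{q+1}^2\big)^{1/2}E_{qr}.
$$

This is a frame with real entries, and $\|Q_j\Psi_*v\|\ge\kappa_{\lceil j/r\rceil}|v|\ge\kappa_j|v|$. So there are controls $u^0$ and $u^1$ on $[-T/2,0]$ that steer $\Psi_0$ and $\overline{\Psi_1}$ to $\Psi_*$.

By time reversal, $t\mapsto u^1(-t)$ is admissible on $[0,T/2]$ and steers $\Psi_*$ to $\Psi_1$. Its concatenation with $u^0$ is admissible. Both pieces vanish at $0$, so it has the required regularity. A translation in time completes the proof. ∎

Corollary 3 follows. If $s\ge s_*$ or $p\le p_*$, the controls considered have finite $p_*$-variation, and Theorem 1 applies. The control of Theorem 2 is $s$-Hölder for every $s<s_*$, hence of finite $p$-variation for every $p>p_*$.

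## 5. Examples

### 5.1 Cubic coupling

For $(\alpha,\beta)=(4,3)$, we have $H=L^2(\mathbf R)$ and $s_*=1/6$. Almost every Brownian path is a $1/6$-Hölder control, so it generates a unitary propagator that preserves $D(A)$.

On the other hand, a control that is Hölder of every order below $1/6$ takes the ground state to any prescribed unit vector, in any prescribed time. The target may lie outside $D(|A|^\epsilon)$ for every $\epsilon>0$. No energy estimate can therefore hold in these classes. This recalls the example of Coffman and Ullrich (1967), in which a continuous positive coefficient $q$ of unbounded variation makes a solution of $x''+q(t)x^3=0$ blow up.

### 5.2 Couplings of nearly maximal order

For $\beta=2\alpha-1$ and $\alpha\ge4$, the exponent $s_*=1-1/(2\alpha-2)$ tends to $1$ as $\alpha$ grows. All these systems satisfy the hypotheses of Boussaïd et al. (2013). Thus no Hölder class of order less than one can replace bounded variation throughout the family (1).

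### 5.3 Quantum gates and mixed states

Let $\alpha\ge4$ and $3\le\beta<2\alpha$. By Theorem 2, every unitary transformation of a finite-dimensional subspace of $H$ can be realized exactly, without leakage, in any positive time. Likewise, any two density matrices of finite rank with the same eigenvalues and multiplicities can be joined exactly.

## 6. Conclusion

For $\alpha\ge4$ and $3\le\beta<2\alpha$, the exponent $(\beta-2)/(2\alpha-2)$ separates two regimes for (1). At or above this Hölder regularity, the energy is controlled and attainable sets are meagre. Below it, finite orthonormal families of $H$ are exactly controllable in arbitrarily small time, with no bound imposed on the amplitude of the control.

Theorem 1 also covers the four remaining pairs $(\alpha,\beta)=(2,3),(3,3),(3,4),(3,5)$, but we do not know whether it is sharp for them. Resolving the $k$-th transition takes a time of order $k^{2-\alpha}$, which is not summable when $\alpha\le3$, so the sweeps used here do not apply. The borderline case $\beta=2\alpha$ is not treated.

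## References

Ball, J.M., Marsden, J.E., and Slemrod, M. (1982). Controllability for distributed bilinear systems. *SIAM J. Control Optim.*, 20, 575–597.

Beauchard, K. (2005). Local controllability of a 1-D Schrödinger equation. *J. Math. Pures Appl.*, 84, 851–956.

Beauchard, K. and Laurent, C. (2010). Local controllability of 1D linear and nonlinear Schrödinger equations with bilinear control. *J. Math. Pures Appl.*, 94, 520–554.

Beauchard, K. and Pozzoli, E. (2024). Small-time approximate controllability of bilinear Schrödinger equations and diffeomorphisms. arXiv:2410.02383.

Boscain, U., Caponigro, M., Chambrion, T., and Sigalotti, M. (2012). A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule. *Comm. Math. Phys.*, 311, 423–455.

Boussaïd, N., Caponigro, M., and Chambrion, T. (2012). Small time reachable set of bilinear quantum systems. arXiv:1207.1958.

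Boussaïd, N., Caponigro, M., and Chambrion, T. (2013). Energy estimates for low regularity bilinear Schrödinger equations. arXiv:1302.0813.

Boussaïd, N., Caponigro, M., and Chambrion, T. (2020). Regular propagators of bilinear quantum systems. *J. Funct. Anal.*, 278. arXiv:1406.7847.

Buffe, R., Duca, A., and Robert, T. (2026). Low-regularity evolution and control for the nonlinear Schrödinger equation with singular bilinear interactions. arXiv:2611.33122.

Caponigro, M. and Sigalotti, M. (2018). Exact controllability in projections of the bilinear Schrödinger equation. *SIAM J. Control Optim.*, 56, 2901–2920.

Chambrion, T. (2012). Periodic excitations of bilinear quantum systems. *Automatica*, 48, 2040–2046.

Coffman, C.V. and Ullrich, D.F. (1967). On the continuation of solutions of a certain non-linear differential equation. *Monatsh. Math.*, 71, 385–392.

Colombini, F., De Giorgi, E., and Spagnolo, S. (1979). Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps. *Ann. Scuola Norm. Sup. Pisa*, 6, 511–559.

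Kato, T. (1953). Integration of the equation of evolution in a Banach space. *J. Math. Soc. Japan*, 5, 208–234.

Morancey, M. and Nersesyan, V. (2015). Simultaneous global exact controllability of an arbitrary number of 1D bilinear Schrödinger equations. *J. Math. Pures Appl.*, 103, 228–254.

Nersesyan, V. (2026). Small-time global exact controllability of nonlinear Schrödinger equations on the circle with bilinear controls. arXiv:2611.29575.

Reed, M. and Simon, B. (1975). *Methods of Modern Mathematical Physics II: Fourier Analysis, Self-Adjointness*. Academic Press.

Turinici, G. (2000). On the controllability of bilinear quantum systems. In *Mathematical Models and Methods for Ab Initio Quantum Chemistry*, Lecture Notes in Chemistry 74. Springer.
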